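\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\sfl}{s^{\flat}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\parskip=6pt
\title{The Rate of Posterior Convergence of Entropy Search\\ with and without Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entropy search (ES), the rule that always takes the sample most informative about the identity of the optimum, on $k$ normal arms with a possibly correlated prior and any number of stochastic constraints. The goal is to determine how its rate of posterior convergence on a fixed instance compares with the optimal rate. To our knowledge, it was not known whether the rate of ES is optimal, or even positive. We analyze ES as a top-two sampling algorithm. When the objective noise is the same for all arms, ES attains at least half of the optimal rate, and this constant is sharp. Without constraints, ES is optimal if and only if all suboptimal arms have the same mean. With arm-dependent noise, the worst-case fraction of the optimal rate is $\Theta(k^{-1/2})$ without constraints and $\Theta(k^{-1})$ with them.
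\end{abstract}

\section{Introduction}

Entropy search (ES) is a sequential sampling rule for noisy optimization. An agent keeps a posterior distribution on the identity of the optimal alternative, and in each round takes the sample that is expected to reduce its entropy the most. The principle goes back to \citet{lindley} and \citet{degroot}. It is now a standard method of Bayesian optimization \citep{villemonteix,hennig,pes}, including problems where the optimum has to satisfy constraints that are also observed with noise \citep{gelbart,pesc}.

However, little is known about how fast ES finds the optimum of a given problem. \citet{bect} prove the consistency of several one-step uncertainty reduction rules and leave the convergence rates of such rules open. For finitely many normal arms, the usual criterion is the exponential rate at which the posterior probability of false selection vanishes. This rate is understood for expected improvement, the knowledge gradient and top-two sampling. For ES, we are not aware of any result that says whether it is optimal, or even positive. One obstacle is that the score of ES has no closed form.

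In this paper, we answer this question for exact ES on $k$ normal arms with $m\geq0$ stochastic constraints. The prior may be any nondegenerate Gaussian process on the arms, and no forced exploration is added.

Our starting point is the analysis of top-two Thompson sampling under constraints by \citet{yang}. They split the event of false selection into one event for each way of overturning the best feasible arm. They then use the fact that an over-sampled arm carries an exponentially small share of the posterior conditioned on false selection. We show that the scores of ES are asymptotically functionals of this same conditional distribution. ES therefore acts as a top-two algorithm that chooses for itself the share $\beta$ of the best arm.

It turns out that ES chooses $\beta$ too small. A sample of the best arm helps against all competitors at once. ES gives it full credit for this only when the competitors are nearly tied in their scores, and sampling noise usually destroys such ties. We make this precise with an anti-concentration argument and obtain three results. First, if the objective noise is the same for all arms, ES attains at least half of the optimal rate, and the constant $1/2$ cannot be improved. Second, without constraints, ES is optimal exactly when all suboptimal means coincide. Third, with arm-dependent noise, its worst-case loss is a factor of order $\sqrt{k}$ without constraints, and a factor between $k-1$ and $k$ with constraints. In the last case, its guarantee is essentially that of uniform sampling.

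\textbf{Related literature.} The rate of posterior convergence and top-two sampling are due to \citet{russo}, who also showed that $\beta=1/2$ retains half of the optimal rate. The self-correction argument for over-sampled arms appears there and in \citet{qin}, and \citet{yang} extend it to constraints. \citet{you} remove the tuning of $\beta$. The optimality conditions behind our benchmark are those of \citet{glynn}, \citet{hunter} and \citet{garivier}.

Several other myopic rules have been studied under this criterion. \citet{ryzhov} derives the limiting allocations of expected improvement methods, and \citet{chenryzhov} obtain an optimal variant by enforcing the condition on the best arm explicitly. \citet{ikg} compute the rate of the knowledge gradient and propose a modified score. \citet{goldberger} prove that a rule based on a surrogate for the opportunity cost attains half of the optimal rate. These analyses use explicit scores and do not cover ES.

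The guarantees that we know for information maximization are of a different kind. \citet{russovanroy} bound its simple regret, averaged over the prior, by $O(n^{-1/2})$. \citet{chenkrause} compare its information gain with that of an optimal policy for finitely many hypotheses. In the same finite setting, \citet{naghshvar} discuss the limitations of mutual information and propose another divergence. \citet{paninski} studies information about the whole parameter. None of these results gives the exponential rate of ES on a fixed instance.

\section{Problem Formulation}

There are $k\geq2$ arms and $m\geq0$ constraints. A pull of arm $i$ returns a vector $X\in\mathbb{R}^{m+1}$ with independent coordinates $X_c\sim\mathcal{N}(\mu_{ic},\sigma_{ic}^2)$, $c=0,\ldots,m$. Different pulls are independent, and the variances are known and positive. Coordinate $0$ is the objective, and we write $\sigma_i=\sigma_{i0}$.

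Under a vector of means $\theta\in\mathbb{R}^{k(m+1)}$, arm $i$ is feasible if $\theta_{ic}\leq\gamma_c$ for $c=1,\ldots,m$. Let $Z(\theta)$ be the feasible arm with the largest $\theta_{i0}$, with ties broken by index, and let $Z(\theta)=0$ if no arm is feasible. As in \citet{yang}, we assume that under $\mu$ arm $1$ is the unique best feasible arm and that $\mu_{ic}\neq\gamma_c$ for all $i$ and all $c\geq1$. Other ties are allowed. The case $m=0$ is ordinary best arm identification.

The prior has a density $\pi$ that is bounded, continuous and strictly positive, but not necessarily integrable. This includes all nondegenerate normal priors and the flat prior. Let $N_{n,i}$ be the number of pulls of arm $i$ in the first $n$ rounds, $w_n=N_n/n$ the vector of sampling rates, and $\hat\mu_n$ the vector of sample means. Once every arm has been pulled, the posterior is
\[
\Pi_n(d\theta)=\frac{\pi(\theta)\,\tPi_n(d\theta)}{\int\pi\,d\tPi_n},
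\qquad
\tPi_n=\bigotimes_{i,c}\mathcal{N}\big(\hat\mu_{n,ic},\sigma_{ic}^2/N_{n,i}\big).
\]
Let $P_{n,z}=\Pi_n(Z=z)$, and let $\varepsilon_n=1-P_{n,1}$ be the posterior probability of false selection. With $\ell_n=-\log\varepsilon_n$, the lower and upper rates of posterior convergence are
\[
\Gamma^-=\liminf_{n\to\infty}\ell_n/n,\qquad \Gamma^+=\limsup_{n\to\infty}\ell_n/n .
\]
Throughout, ``with probability 1'' refers to samples generated by the fixed vector $\mu$.

\section{Entropy Search Algorithm}

Let $q_{n,i}$ be the predictive density of a sample of arm $i$ under $\Pi_n$, and $q_{n,i}^z$ the predictive density under $\Pi_n(\cdot\mid Z=z)$. The expected reduction in the entropy of $Z$ from pulling arm $i$ is the mutual information
\begin{equation}\label{gain}
g_n(i)=\sum_zP_{n,z}\KL(q_{n,i}^z\,\|\,q_{n,i}).
\end{equation}
Practical versions of ES and predictive ES approximate this quantity. We study the exact rule.

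\begin{algorithm}[ht]
\caption{Entropy Search}
\begin{algorithmic}
\STATE Pull each arm $n_0\geq1$ times.
\FOR{$n=kn_0,\,kn_0+1,\ldots$}
\STATE Choose $I_n\in\argmax_i g_n(i)$, breaking ties arbitrarily.
\STATE Pull arm $I_n$ and compute $\Pi_{n+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Dropping the term $z=1$ decreases (\ref{gain}), and replacing $q_{n,i}$ by $q^1_{n,i}$ increases it by $\KL(q_{n,i}\|q^1_{n,i})$. With $Q_n=\Pi_n(\cdot\mid Z\neq1)$, we obtain
\begin{equation}\label{sandwich}
\sum_{z\neq1}Q_n(Z=z)\KL(q_{n,i}^z\|q_{n,i})\ \leq\ \frac{g_n(i)}{\varepsilon_n}\ \leq\ \sum_{z\neq1}Q_n(Z=z)\KL(q_{n,i}^z\|q^1_{n,i}).
\end{equation}
The distribution $Q_n$ is the one from which top-two Thompson sampling draws its challenger when arm $1$ leads. This is the link between the two algorithms.

\section{Theoretical Results}

In this section, we characterize the sample allocations of ES and then its rate of posterior convergence. Indices $j$ and $l$ always denote arms other than $1$. Let
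\[
\Delta_j=(\mu_{10}-\mu_{j0})_+,\qquad
v_j=\sum_{c=1}^m\frac{(\mu_{jc}-\gamma_c)_+^2}{2\sigma_{jc}^2},\qquad
f=\min_{1\leq c\leq m}\frac{(\gamma_c-\mu_{1c})^2}{2\sigma_{1c}^2},
\]
with $f=\infty$ if $m=0$. Our assumptions give $\Delta_j+v_j>0$ and $f>0$. Let $S=\{j:\Delta_j>0\}$.

We need three definitions. First, for sample sizes $x\in(0,\infty)^k$, the evidence against arm $j$ and the overall evidence are
\[
R_j(x_1,x_j)=\frac{\Delta_j^2}{2(\sigma_1^2/x_1+\sigma_j^2/x_j)}+v_jx_j,
\qquad
R(x)=\min\Big\{fx_1,\ \min_jR_j(x_1,x_j)\Big\}.
\]
Our benchmark is $\Gamma^*=\max\{R(w):\sum_iw_i=1\}$, the optimal rate of \citet{russo} and \citet{yang}. With $\tau_j=\sigma_1^2x_j/(\sigma_j^2x_1)$, the marginal evidence supplied by arm $j$ and by arm $1$ is
\begin{equation}\label{ab}
a_j=\frac{\partial R_j}{\partial x_j}=\frac{\Delta_j^2}{2\sigma_j^2(1+\tau_j)^2}+v_j,
\qquad
b_j=\frac{\partial R_j}{\partial x_1}=\frac{\Delta_j^2\tau_j^2}{2\sigma_1^2(1+\tau_j)^2}.
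\end{equation}
We write $r_j=b_j/a_j$. These three quantities depend only on $x_j/x_1$.

Second, suppose that arm $1$ receives $s$ samples per unit of evidence. Arm $j$ then needs $y_j(s)$ samples, where $R_j(s,y_j(s))=1$. Let $\rho_j(s)=r_j(s,y_j(s))$, and set $y_j(s)=\rho_j(s)=\infty$ if the equation has no solution. The total cost is $T(s)=s+\sum_jy_j(s)$. Define
\begin{equation}\label{twos}
s^*=\min\Big\{s\geq1/f:\sum_j\rho_j(s)\leq1\Big\},
\qquad
\sfl=\min\Big\{s\geq1/f:\max_j\rho_j(s)\leq1\Big\}.
\end{equation}
Then $\sfl\leq s^*$. Lemma \ref{geometry} shows that $\Gamma^*=1/T(s^*)$ and that the unique optimal sampling rates are $w^*=\Gamma^*\cdot(s^*,y_2(s^*),\ldots,y_k(s^*))$. The level $s^*$ credits arm $1$ with the samples it saves on all competitors, whereas $\sfl$ considers one competitor at a time.

Third, we call $s\geq\sfl$ \emph{resonant} if there is a set $J\subseteq S$ with $\sum_{j\in J}\rho_j(s)\geq1$ on which $b_j(s,y_j(s))$ takes a single value. A sample of arm $1$ moves the evidence against all arms of such a set by the same amount, so it does not break a tie among them.

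\begin{theorem}\label{thm1}
For ES, with probability 1, $\liminf_nw_{n,i}>0$ for every arm $i$. All limit points of $N_{n,1}/\ell_n$ lie in $[\sfl,s^*]$, and all limit points of $N_{n,j}/\ell_n$ lie in $[y_j(s^*),y_j(\sfl)]$. In particular,
\begin{equation}\label{basic}
\limsup_{n\to\infty}w_{n,1}\leq w_1^*
\qquad\text{and}\qquad
\frac{1}{s^*+\sum_jy_j(\sfl)}\leq\Gamma^-\leq\Gamma^+\leq\Gamma^*.
\end{equation}
\end{theorem}

Plain Thompson sampling gives the best arm too many samples. Theorem \ref{thm1} shows that ES can only err in the opposite direction. Next, we bound the resulting loss and determine when it occurs.

\begin{theorem}\label{thm2}
For ES, the following properties hold with probability 1.
\begin{enumerate}
\item If $\sigma_1\leq\sigma_j$ for all $j$, and in particular if the objective variances are equal, then $\Gamma^-\geq\Gamma^*/2$. If $m=0$, then $\Gamma^-\geq2\Gamma^*/(2+\sqrt{k-1})$. In all cases, $\Gamma^-\geq\Gamma^*/k$.
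\item If $\sfl=s^*$, then $\Gamma^-=\Gamma^+=\Gamma^*$. If $\sfl<s^*$ and $s^*$ is not resonant, then $\Gamma^+\leq\Gamma^*-c_0$ for a deterministic $c_0>0$.
\item Let $m=0$. If $\mu_{20}=\cdots=\mu_{k0}$, then $\Gamma^-=\Gamma^+=\Gamma^*$. Otherwise, $\Gamma^+\leq\Gamma^*-c_0$ for a deterministic $c_0>0$.
\end{enumerate}
\end{theorem}

The equality $\sfl=s^*$ holds when $|S|\leq1$, and when $s^*=1/f$, that is, when the sample size of arm $1$ is dictated by its own feasibility. If $\sfl<s^*$, then $\sum_{j\in S}\rho_j(s^*)=1$. In that case $s^*$ is resonant only if the numbers $b_j(w^*)$, $j\in S$, are all equal.

The last theorem identifies the rate in the limit of small noise. It shows that the first bound in part 1 has the best constant that is independent of $k$, and that the other two have the right order.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item Suppose that no $s\in(\sfl,s^*]$ is resonant, and divide all $\sigma_{ic}$ by $\lambda$. For every $\eta>0$ and all sufficiently large $\lambda$, with probability 1, both $\Gamma^-/\Gamma^*$ and $\Gamma^+/\Gamma^*$ are within $\eta$ of $T(s^*)/T(\sfl)$. This ratio does not depend on $\lambda$.
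\item For every $k\geq3$ and $\eta>0$, there are instances on which, with probability 1, $\Gamma^+/\Gamma^*-\eta$ is at most
\[
\text{(a)}\ \frac{(1+\sqrt{k-1})^2}{2k},\qquad
\text{(b)}\ \frac{4\sqrt{k-1}}{(1+\sqrt{k-1})^2},\qquad
\text{(c)}\ \frac{1}{k-1}.
\]
The instance in (a) has $m=0$ and equal variances, the one in (b) has $m=0$, and the one in (c) has $m=1$.
\end{enumerate}
\end{theorem}

\section{Numerical Examples}

Table \ref{tab} gives intervals that contain the worst-case fraction of $\Gamma^*$ attained by ES. The entries are evaluated from Theorems \ref{thm2} and \ref{thm3} and rounded outward. They are not simulation results.

\begin{table}[ht]
\centering
\caption{Worst-case fraction of the optimal rate attained by ES.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Class of instances & $k=10$ & $k=101$ & $k=901$\\
\hline
Equal objective variances & $[0.5,\,0.8]$ & $[0.5,\,0.6]$ & $[0.5,\,0.54]$\\
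Any variances, no constraints & $[0.4,\,0.75]$ & $[0.16,\,0.34]$ & $[0.062,\,0.125]$\\
Any variances, with constraints & $[0.1,\,0.12]$ & $[0.0099,\,0.01]$ & $[0.0011,\,0.0012]$\\
\hline
\end{tabular}
\end{table}

For comparison, the best allocation with $\beta=1/2$ retains at least half of $\Gamma^*$ in every row, because some allocation with $w_1=1/2$ dominates $w^*/2$. In the instance behind the last row, every competitor is both infeasible and inferior. One precise estimate of the objective of arm $1$ would dismiss all of them. ES instead establishes their infeasibility one arm at a time.

\section{Conclusion}

We have analyzed ES through the challenger distribution of top-two sampling. Its posterior probability of false selection vanishes exponentially. Under a common objective noise level it loses at most a factor of two in the exponent, but without constraints it is optimal only when all suboptimal means coincide. With arm-dependent noise the worst-case loss grows with the number of arms, and it grows faster under constraints.

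Our results concern exact ES on finitely many arms. We have not shown that $\Gamma^-=\Gamma^+$ on every instance. For $m\geq1$, we have not decided optimality in the case where $\sfl<s^*$ and all $b_j(w^*)$, $j\in S$, coincide, although part 1 of Theorem \ref{thm2} applies there.

\appendix
\section{Preliminaries}

\subsection{Notations}

In the proofs we divide coordinate $(i,c)$ of $\theta$, of $\mu$ and of the samples by $\sigma_{ic}$. This changes neither the scores nor the assumptions on $\pi$. A sample of arm $i$ is then $\mathcal{N}(\mu_i,I)$, its objective is $\sigma_i\theta_{i0}$, and its thresholds are $\gamma_{ic}=\gamma_c/\sigma_{ic}$. The numbers $\Delta_j$, $v_j$ and $f$ keep their values. We write $\varphi$ for the standard normal density, $\mathcal{H}_n$ for the history including the choice $I_n$, and $\mu_{I_n}+\xi_n$ for the sample taken next. Given $\mathcal{H}_n$, the noise $\xi_n$ is standard normal. The positive constants $c_0$ and $C$ are deterministic and may change from line to line. ``Late'' means after a finite time that may depend on the sample path.

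Following \citet{yang}, we write $\{Z\neq1\}$, up to a Lebesgue null set, as the union of the closed convex sets
\[
B_j=\{\sigma_j\theta_{j0}\geq\sigma_1\theta_{10},\ \theta_{jc}\leq\gamma_{jc}\text{ for all }c\geq1\},
\qquad
B_{(1,c)}=\{\theta_{1c}\geq\gamma_{1c}\}\quad(c\geq1).
\]
We index them by $\alpha$. Let $\mu+\delta^\alpha(x)$ minimize $\frac12\sum_ix_i|\theta_i-\mu_i|^2$ over $B_\alpha$, and let $R_\alpha(x)$ be the minimum.

Each $B_\alpha$ is an intersection of half-spaces $\{\langle e,\theta\rangle\leq e_0\}$ that involve disjoint coordinates. For one of them, let $M=\langle e,\mu\rangle-e_0$ and $V=\sum_{i\geq1}|e_i|^2/x_i$, where $e_i$ is the block of $e$ belonging to arm $i$. This half-space contributes
\begin{equation}\label{proj}
-\frac{M_+e_i}{Vx_i}\ \text{ to }\delta^\alpha_i(x),\qquad\text{and}\qquad\frac{M_+^2}{2V}\ \text{ to }R_\alpha(x).
\end{equation}
Thus $R_j$ agrees with its earlier definition, and $R=\min_\alpha R_\alpha$. The displacement $\delta^{(1,c)}$ moves only $\theta_{1c}$. The displacement $\delta^j$ moves only arm $j$ and $\theta_{10}$, depends only on $x_j/x_1$, and satisfies
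\begin{equation}\label{disp}
|\delta^j_j|=\sqrt{2a_j}>0,\qquad\delta^j_{10}=-\sqrt{2b_j}.
\end{equation}
We call $\alpha$ \emph{active} at $x$ if $R_\alpha(x)=R(x)$. Finally, let
\[
\omega_{n,\alpha}=\frac{\Pi_n(B_\alpha)}{\varepsilon_n},
\qquad
z_{n,j}=-\log\Big(\tPi_n(B_j)\,\pi\big(\mu+\delta^j(w_n)\big)\,a_j(w_n)\Big).
\]
Note that $z_{n,j}$ and $\delta^j(w_n)$ change only when arm $1$ or arm $j$ is pulled.

\subsection{Important Lemmas}

We use the martingale strong law in the following form. If a martingale $(M_n)$ has increments with uniformly bounded second moments, then $\max_{t\leq n}|M_t|=o(n)$ with probability 1.

\begin{lemma}\label{geometry}
The functions $y_j$ and $\rho_j$ are continuous from $(0,\infty)$ to $[0,\infty]$, and $y_j'=-\rho_j$ where $y_j$ is finite. For $j\in S$, both are positive and strictly decreasing where finite, and $\rho_j(s)\to0$ as $s\to\infty$. For $j\notin S$, $\rho_j=0$. Moreover, $\sum_j\rho_j(s)<1$ for $s>s^*$, $\Gamma^*=1/T(s^*)$, and $w^*$ is the unique maximizer of $R$ on the simplex.
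\end{lemma}

\begin{proof}
The value $y_j(s)$ is finite if and only if $v_j>0$ or $s>2\sigma_1^2/\Delta_j^2$. There the implicit function theorem gives $y_j'=-\rho_j\leq0$, so $y_j(s)/s$ decreases strictly to $0$. For $j\in S$, (\ref{ab}) shows that $r_j$ is strictly increasing in $x_j/x_1$ and tends to $0$ with it. If $v_j=0$, then $y_j$ and $\rho_j$ tend to $\infty$ as $s\downarrow2\sigma_1^2/\Delta_j^2$. This proves the claims on $y_j$ and $\rho_j$, and shows that the minima in (\ref{twos}) exist and are positive.

Where $T$ is finite, $T'=1-\sum_j\rho_j$ is negative on $[1/f,s^*)$ and positive on $(s^*,\infty)$. Every $x$ with $R(x)=1$ has $x_1\geq1/f$ and $x_j\geq y_j(x_1)$. Hence $\sum_ix_i\geq T(s^*)$, with equality only at $(s^*,y_2(s^*),\ldots,y_k(s^*))$. The last claims follow because $R$ is homogeneous of degree one.
\end{proof}

\begin{lemma}\label{laplace}
Suppose that along a sequence of rounds $\hat\mu_n\to\mu$ and $w_n\to w$, with all $w_i>0$. Let $\theta^\alpha=\mu+\delta^\alpha(w)$. Then $-\frac1n\log\Pi_n(B_\alpha)\to R_\alpha(w)$,
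\[
\E_{\Pi_n}\big[|\theta-\theta^\alpha|^2\mid B_\alpha\big]\to0,
\qquad\text{and}\qquad
\frac{\Pi_n(B_\alpha)}{\tPi_n(B_\alpha)}\to\frac{\pi(\theta^\alpha)}{\pi(\mu)}.
\]
\end{lemma}

\begin{proof}
The density of $\tPi_n$ is $e^{-nK_n(\theta)}$ times a constant $e^{O(\log n)}$, where $K_n(\theta)=\frac12\sum_iw_{n,i}|\theta_i-\hat\mu_{n,i}|^2$. The functions $K_n$ grow quadratically, uniformly in $n$. They converge locally uniformly to a strictly convex function whose minimum over $B_\alpha$ is $R_\alpha(w)$, attained at $\theta^\alpha$. Hence, for every ball $O$ around $\theta^\alpha$, there is $\eta>0$ with $K_n\geq R_\alpha(w)+\eta(1+|\theta|^2)$ on $B_\alpha\setminus O$ for large $n$. On $B_\alpha\cap O$ we have $K_n\geq R_\alpha(w)-o(1)$. Since $B_\alpha$ is convex with nonempty interior, for every $\eta'>0$ it has a fixed subset of positive volume on which eventually $K_n\leq R_\alpha(w)+\eta'$.

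Integrating these bounds proves the first two claims for $\tPi_n$. As $\pi$ is bounded and continuous, $\E_{\tPi_n}[\pi\mid B_\alpha]\to\pi(\theta^\alpha)>0$ and $\E_{\tPi_n}[\pi]\to\pi(\mu)$. This gives the third claim and transfers the first two to $\Pi_n$.
\end{proof}

\begin{lemma}\label{increments}
With probability 1, on the event that $\liminf_n\min_iw_{n,i}>0$,
\[
z_{n,j}=R_j(N_n)+O(\sqrt n\log n),
\qquad
z_{n+1,j}-z_{n,j}=\tfrac12|\delta^j_{I_n}(w_n)|^2-\langle\delta^j_{I_n}(w_n),\xi_n\rangle+o(1).
\]
\end{lemma}

\begin{proof}
The term $\log(\pi(\mu+\delta^j)a_j)$ is continuous in $w_n$, so it is bounded and has increments $o(1)$. By the Borel--Cantelli lemma, $|\xi_n|=O(\log n)$ and $|\hat\mu_n-\mu|=O(\log n/\sqrt n)$.

By independence, $-\log\tPi_n(B_j)$ is the sum of $\psi(M_n/\sqrt{V_n})$ over the half-spaces of $B_j$. Here $\psi(t)=-\log\Phi(-t)$ with $\Phi$ the normal distribution function, $M_n=\langle e,\hat\mu_n\rangle-e_0$, and $V_n=\sum_i|e_i|^2/N_{n,i}$, which is of order $1/n$. With $i=I_n$,
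\[
M_{n+1}-M_n=\frac{\langle e_i,\xi_n\rangle}{N_{n,i}}+o(1/n),
\qquad
V_{n+1}-V_n=-\frac{|e_i|^2}{N_{n,i}^2}+O(n^{-3}).
\]
So $M_n/\sqrt{V_n}$ is $O(\sqrt n)$ and has increments $o(1)$. The normal hazard rate satisfies $0\leq\psi'(t)-t_+\leq1$, so $\psi(t)-t_+^2/2$ is $1$-Lipschitz. In both claims we may therefore replace $\psi(M_n/\sqrt{V_n})$ by $(M_n)_+^2/(2V_n)$. This quantity equals $M_+^2/(2V_n)+O(\sqrt n\log n)$, and its increment is
\[
\frac{M_+\langle e_i,\xi_n\rangle}{V_nN_{n,i}}+\frac{M_+^2|e_i|^2}{2V_n^2N_{n,i}^2}+o(1).
\]
Summing over the half-spaces and using (\ref{proj}) completes the proof.
\end{proof}

\begin{lemma}\label{mixtures}
Let $\nu$ and $\nu'$ be distributions with finite second moments.
\begin{enumerate}
\item $\KL(\nu*\varphi\|\nu'*\varphi)\leq\frac12\iint|\theta-\theta'|^2\,\nu(d\theta)\nu'(d\theta')$.
\item If $\nu_n\to\nu$ and $\nu_n'\to\nu'$ weakly, with convergence of second moments, then $\KL(\nu_n*\varphi\|\nu_n'*\varphi)\to\KL(\nu*\varphi\|\nu'*\varphi)$.
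\item For $p\in(0,1]$, the function $F(p,t)=\KL\big(p\mathcal{N}(t,1)+(1-p)\mathcal{N}(0,1)\,\|\,\mathcal{N}(0,1)\big)$ is strictly increasing in $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from joint convexity. In part 2, the densities $q_n=\nu_n*\varphi$ and $q_n'=\nu_n'*\varphi$ converge pointwise. They are at most $1$, and by Jensen's inequality they are at least $e^{-C'(1+|y|^2)}$ for a constant $C'$. So $|q_n\log(q_n/q_n')|\leq C'(1+|y|^2)q_n$. The integrals of these bounds converge to the integral of their limit, and generalized dominated convergence applies.

For part 3, let $L(y)=1-p+pe^{ty-t^2/2}$, so that $F=\int\varphi L\log L$. For $t>0$, integration by parts gives
\[
\partial_tF=p\int(y-t)\varphi(y-t)\log L(y)\,dy=p\int\varphi(y-t)(\log L)'(y)\,dy>0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm1}}

We first show that every arm receives a positive share of the samples. We then compute the limiting scores and deduce the theorem.

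\begin{proposition}\label{linear}
There are a deterministic compact subset $W$ of the open simplex and $c_0>0$ such that, with probability 1, $w_n\in W$ and $\max_ig_n(i)\geq c_0\varepsilon_n$ for all late $n$.
\end{proposition}

Call an infinite sequence of rounds \emph{regular} if along it $I_n$ is constant, $w_n\to w$, $\omega_{n,\alpha}\to\omega_\alpha$ for all $\alpha$, and the law of $(\theta,Z)$ under $Q_n$ converges weakly to some $Q$. Since
\begin{equation}\label{dom}
Q_n\leq\sum_\alpha\omega_{n,\alpha}\Pi_n(\cdot\mid B_\alpha),\qquad\omega_{n,\alpha}\leq1,
\end{equation}
Proposition \ref{linear} and Lemma \ref{laplace} show that every infinite sequence has a regular subsequence. To prove a statement about all late rounds, it therefore suffices to rule out its failure along a regular sequence.

\begin{proposition}\label{scores}
With probability 1, along every regular sequence the limits $G(i)=\lim g_n(i)/\varepsilon_n$ exist, and $\omega_\alpha=0$ unless $\alpha$ is active at $w$. Moreover:
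\begin{enumerate}
\item If $I_n=j$, then $j$ is active at $w$ and $r_j(w)\leq1$.
\item If $fw_1>R(w)$, let $u_j=\omega_ja_j(w)$ and $\bar u=\max_ju_j$. Then $\bar u>0$, $G(j)=u_j$ and $G(1)=\sum_ju_jr_j(w)$. If $u_j>0$, then $z_{n,j}-z_{n,l}\to\log(u_l/u_j)\in[-\infty,\infty)$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{linear}}

\emph{Step 1: every arm is pulled infinitely often.} Fix a path on which the samples of each arm obey the strong law. Suppose that the set $A_0$ of arms pulled finitely often is nonempty. Then $\tPi_n$ converges weakly to a product distribution $\tPi_\infty$, which is a point mass at $\mu_i$ for $i\notin A_0$ and a nondegenerate normal for $i\in A_0$. Hence $\Pi_n\to\Pi_\infty\propto\pi\tPi_\infty$, and $d\Pi_n/d\tPi_n$ is bounded uniformly in $n$. For $i\notin A_0$, data processing bounds $g_n(i)$ by the mutual information between $\theta$ and the sample. So
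\[
g_n(i)\leq\E_{\Pi_n}\KL\big(\mathcal{N}(\theta_i,I)\|\mathcal{N}(\hat\mu_{n,i},I)\big)=O(1/N_{n,i})\to0.
\]

Now let $i\in A_0$ and $E=\{Z=i\}$. The boundary of $E$ lies in the constraint hyperplanes and the hyperplanes on which arm $i$ ties with another arm. These are $\Pi_\infty$-null, because no true mean lies on a threshold and $\theta_i$ has a density. Thus the law of $(\mathbf{1}_E,\theta_i+\xi)$ converges, where $\xi$ is independent standard normal noise.

We have $\Pi_\infty(E)>0$. There is also a set of values of $\theta_i$ of positive probability on which $E$ fails $\Pi_\infty$-almost surely. If $m\geq1$, take the infeasible values. If $m=0$, take those with an objective below that of an arm outside $A_0$. So $\mathbf{1}_E$ and $\theta_i$ are dependent under $\Pi_\infty$. The normal characteristic function has no zeros, so $\mathbf{1}_E$ and $\theta_i+\xi$ are dependent as well. By data processing and the weak lower semicontinuity of mutual information, $\liminf_ng_n(i)>0$. Then all late pulls go to $A_0$, which is a contradiction.

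It follows that $\hat\mu_n\to\mu$, that $\Pi_n\leq C\tPi_n$ for late $n$, and that $\varepsilon_n\to0$. Both $\Pi_n$ and $\Pi_n(\cdot\mid Z=1)$ concentrate at $\mu$ in mean square.

\emph{Step 2: some score is at least $c_0\varepsilon_n$.} Let $\chi_i(y)=e^{-|y-\mu_i|^2/2}$, so that
\[
\E\chi_i(\theta_i+\xi)=2^{-(m+1)/2}e^{-|\theta_i-\mu_i|^2/4}.
\]
The sets $B_\alpha$ are at a positive distance from $\mu$. Hence $\sum_i(1-e^{-|\theta_i-\mu_i|^2/4})\geq c_0$ on the support of $Q_n$, while the mean of this sum under $\Pi_n$ tends to $0$. For every late $n$ there is therefore an arm $i$ whose predictive laws under $Q_n$ and $\Pi_n$ are at total variation distance at least $c_0$. The lower bound in (\ref{sandwich}), convexity and Pinsker's inequality give $g_n(i)\geq c_0\varepsilon_n$.

\emph{Step 3: a heavily sampled arm has a small score.} For any event $E$ of positive posterior probability, Jensen's inequality and $\Pi_n\leq C\tPi_n$ give
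\[
\exp\Big(\tfrac14N_{n,i}\E_{\Pi_n}\big[|\theta_i-\hat\mu_{n,i}|^2\mid E\big]\Big)\leq\frac{C\,2^{(m+1)/2}}{\Pi_n(E)}.
\]
By the upper bound in (\ref{sandwich}) and part 1 of Lemma \ref{mixtures},
\[
\frac{g_n(i)}{\varepsilon_n}\leq\E_{Q_n}|\theta_i-\hat\mu_{n,i}|^2+\E_{\Pi_n}\big[|\theta_i-\hat\mu_{n,i}|^2\mid Z=1\big]\leq\frac{C(1+\ell_n)}{N_{n,i}}.
\]
Together with Step 2, this shows $N_{n,I_n}\leq C(1+\ell_n)$ for late $n$.

\emph{Step 4: conclusion.} For each arm $i$, some interior point of $\{Z\neq1\}$ differs from $\mu$ only in arm $i$. For $i\neq1$, make the arm feasible and better than arm $1$. For $i=1$, make it infeasible, or worse than arm $2$ if $m=0$. A small product of balls around this point has posterior probability at least $c_0e^{-CN_{n,i}}$ for late $n$. Thus $\ell_n\leq C\min_iN_{n,i}$, and Step 3 gives $N_{n,I_n}\leq C\min_iN_{n,i}$. The minimum is nondecreasing and unbounded, so $\max_iN_{n,i}\leq2C\min_iN_{n,i}$ for late $n$. \qed

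\subsection{Proof of Proposition \ref{scores}}

By Lemma \ref{laplace}, $\omega_\alpha=0$ for inactive $\alpha$. Let $\theta^\alpha=\mu+\delta^\alpha(w)$. We claim that for active $\alpha$, the point $\theta^\alpha$ lies in no other set $B_{\alpha'}$. If $\alpha$ or $\alpha'$ has the form $(1,c)$, then $\delta^\alpha$ moves none of the coordinates that define $B_{\alpha'}$, and the claim follows from $\mu\notin B_{\alpha'}$. Suppose that $\theta^j\in B_l$ with $l\neq j$. Resetting arm $j$ to $\mu_j$ keeps the point in $B_l$ and, by (\ref{disp}), strictly lowers its cost. Then $R_l(w)<R_j(w)$, so $j$ is not active.

Each active $\theta^\alpha$ thus has a neighborhood that meets no other $B_{\alpha'}$. On this neighborhood $Q_n$ equals $\omega_{n,\alpha}\Pi_n(\cdot\mid B_\alpha)$. By (\ref{dom}) and Lemma \ref{laplace}, $Q(\theta=\theta^\alpha)=\omega_\alpha$ for active $\alpha$, these weights sum to one, and $|\theta|^2$ is uniformly integrable under $Q_n$. On the part of $B_j$ near an active $\theta^j$, arm $j$ is the only feasible competitor that is at least as good as arm $1$, so $Z=j$ almost everywhere. Hence, under $Q$, the atom $\theta^j$ carries the label $Z=j$.

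We now pass to the limit on both sides of (\ref{sandwich}). For labels with $Q(Z=z)>0$ we use part 2 of Lemma \ref{mixtures}. The other terms vanish by part 1 and uniform integrability. We obtain
\begin{equation}\label{limit}
G(i)=\sum_{z\neq1}Q(Z=z)\,\KL\big(Q(\theta_i\in\cdot\mid Z=z)*\varphi\ \|\ \mathcal{N}(\mu_i,I)\big).
\end{equation}

Suppose that $I_n=j$. Then $G(j)\geq G(1)$, and $G(j)>0$ by Proposition \ref{linear}. Only the atom $\theta^j$ moves arm $j$, so $\omega_j>0$ and $j$ is active. Let $p=\omega_j/Q(Z=j)$. Given $Z=j$, the parameter is $\theta^j$ with probability $p$. Otherwise it is one of the points $\theta^{(1,c)}$, which move neither arm $j$ nor $\theta_{10}$. By (\ref{disp}) and (\ref{limit}),
\[
G(j)=Q(Z=j)\,F\big(p,\sqrt{2a_j}\big),\qquad G(1)\geq Q(Z=j)\,F\big(p,\sqrt{2b_j}\big).
\]
The inequality keeps only the label $j$ and the objective coordinate of the sample. Part 3 of Lemma \ref{mixtures} gives $b_j\leq a_j$, which proves part 1.

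If $fw_1>R(w)$, then no index $(1,c)$ is active, and each label corresponds to one atom. Then (\ref{limit}) gives $G(j)=\omega_ja_j$ and $G(1)=\sum_j\omega_jb_j$. Finally, Lemma \ref{laplace} gives
\[
\omega_{n,j}\,a_j(w_n)=(1+o(1))\frac{e^{-z_{n,j}}}{\pi(\mu)\varepsilon_n},
\]
which proves the last claim. \qed

\subsection{Proof of Theorem \ref{thm1}}

We have $\max_\alpha\Pi_n(B_\alpha)\leq\varepsilon_n\leq\sum_\alpha\Pi_n(B_\alpha)$. Lemma \ref{laplace} and Proposition \ref{linear} therefore give
\begin{equation}\label{rate}
\ell_n/R(N_n)\to1.
\end{equation}
Let $x_{n,i}=N_{n,i}/R(N_n)$ and $s_n=x_{n,1}$. Since $R(x_n)=1$,
\begin{equation}\label{always}
s_n\geq1/f,\qquad x_{n,j}\geq y_j(s_n).
\end{equation}
The sequence $R(N_n)$ is nondecreasing and unbounded, and $N_{n,i}$ grows only when arm $i$ is pulled. So $\limsup_nx_{n,i}$ is attained along rounds with $I_n=i$.

Consider a regular sequence with $I_n=1$, and let $s=\lim s_n$. If $s=1/f$, then $s\leq s^*$. Otherwise, part 2 of Proposition \ref{scores} applies. Every active $j$ has $r_j(w)=\rho_j(s)$, so $\bar u\leq G(1)\leq\bar u\sum_j\rho_j(s)$. By Lemma \ref{geometry}, again $s\leq s^*$. Hence $\limsup s_n\leq s^*$, and (\ref{always}) gives $\liminf x_{n,j}\geq y_j(s^*)$.

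Along a regular sequence with $I_n=j$ and $s_n\to s$, part 1 of Proposition \ref{scores} gives
\begin{equation}\label{pullj}
x_{n,j}\to y_j(s),\qquad\rho_j(s)\leq1.
\end{equation}
We claim that $\liminf s_n\geq\sfl$. If $\sfl=1/f$, this is (\ref{always}). Otherwise, some $j\in S$ has $\rho_j(\sfl)=1$. For this arm, (\ref{pullj}) forces $s\geq\sfl$, so $\limsup x_{n,j}\leq y_j(\sfl)$. The claim follows from (\ref{always}), because $y_j$ is strictly decreasing. Applying (\ref{pullj}) once more gives $\limsup x_{n,j}\leq y_j(\sfl)$ for every $j$.

By (\ref{rate}), this proves the statements on limit points. The bounds (\ref{basic}) follow from $n/R(N_n)=\sum_ix_{n,i}$, $R(w_n)\leq\Gamma^*$ and $w_{n,1}=s_nR(w_n)$. \qed

\section{Proof of Theorem \ref{thm2}}

\subsection{Proof of Part 1}

Let $\bar T=s^*+\sum_jy_j(\sfl)$. By (\ref{basic}), $\Gamma^-/\Gamma^*\geq T(s^*)/\bar T$. Let $A_j=\Delta_j^2/(2\sigma_j^2)$ and $h_j=1/(A_j+v_j)$. At the point $(s,y_j(s))$ we have
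\[
1/y_j(s)=A_j/(1+\tau_j)+v_j,
\]
so $y_j(s)\geq h_j$.

Suppose that $\sigma_1\leq\sigma_j$. At $s=\sfl$ we have $b_j\leq a_j$, and (\ref{ab}) gives
\[
v_j\geq A_j\frac{\tau_j^2-1}{(1+\tau_j)^2}=A_j\Big(1-\frac{2}{1+\tau_j}\Big).
\]
This is equivalent to $A_j/(1+\tau_j)+v_j\geq(A_j+v_j)/2$. Hence $y_j(\sfl)\leq2h_j\leq2y_j(s^*)$, and $\bar T\leq2T(s^*)$.

Suppose that $m=0$, and let $\vartheta_j=\sigma_1/\sigma_j$. Where $y_j$ is finite,
\begin{equation}\label{unconstrained}
\frac{h_j}{y_j(s)}+\frac{\vartheta_j^2h_j}{s}=1,\qquad
\rho_j(s)=\Big(\frac{\vartheta_jy_j(s)}{s}\Big)^2,\qquad
b_j(s,y_j(s))=\frac{2\sigma_1^2}{\Delta_j^2s^2}.
\end{equation}
From $\rho_j(\sfl)\leq1$ we get $y_j(\sfl)\leq h_j+\vartheta_jh_j$. Let $L^2=\sum_j(\vartheta_jh_j)^2$. The first identity gives $y_j(s)\geq h_j+(\vartheta_jh_j)^2/s$, so $T(s^*)\geq s^*+L^2/s^*\geq2L$. By the Cauchy--Schwarz inequality,
\[
\bar T\leq s^*+\sum_jh_j+\sqrt{k-1}\,L\leq\big(1+\tfrac12\sqrt{k-1}\big)T(s^*).
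\]

In general, $\rho_j\leq1$ on $[\sfl,s^*]$, so $y_j(\sfl)\leq y_j(s^*)+s^*$. Thus $\bar T\leq T(s^*)+(k-1)s^*\leq kT(s^*)$. \qed

\subsection{Proof of Part 2}

The case $\sfl=s^*$ is immediate from (\ref{basic}). The other case rests on the following lemma. For $j\neq l$ and $\kappa,d>0$, call round $t$ a \emph{$(\kappa,d)$-tie of $j$ and $l$} if
\[
|z_{t,j}-z_{t,l}|\leq\kappa
\quad\text{and}\quad
\min\Big\{\sqrt{2a_j},\ \sqrt{2a_l},\ \big|\sqrt{2b_j}-\sqrt{2b_l}\big|\Big\}\geq d\ \text{ at }w_t.
\]

\begin{lemma}\label{ties}
Fix $j$, $l$, $\kappa$ and $d$. With probability 1, the number of $(\kappa,d)$-ties $t\in[n',n)$ with $I_t=1$ is at most $(4\kappa/d)(n-n')+o(n)$, uniformly in $n'\leq n$.
\end{lemma}

\begin{proof}
Write $\delta=\delta^j_{I_t}(w_t)$ and $\delta'=\delta^l_{I_t}(w_t)$. Let $E_t$ be the event that $|\delta-\delta'|\geq d/2$ and
\[
\Big|z_{t,j}-z_{t,l}+\tfrac12|\delta|^2-\tfrac12|\delta'|^2-\langle\delta-\delta',\xi_t\rangle\Big|\leq2\kappa.
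\]
The bound on the normal density gives $\mathbb{P}(E_t\mid\mathcal{H}_t)\leq8\kappa/(d\sqrt{2\pi})\leq4\kappa/d$. By the martingale strong law, the stated bound holds for the number of $t\in[n',n)$ at which $E_t$ occurs.

Let $t$ be a late tie with $I_t=1$, and let $t'<t$ be the last earlier round with $I_{t'}\in\{1,j,l\}$. The quantities that define a tie do not change between $t'+1$ and $t$, so $t'+1$ is a tie. By (\ref{disp}), the three numbers in the minimum are $|\delta^j_i-\delta^l_i|$ for $i=j,l,1$, and they change by $o(1)$ in one round. Lemma \ref{increments} then shows that $E_{t'}$ occurs. The map $t\mapsto t'$ is injective, and $t'\geq n'$ for all but at most one $t\in[n',n)$. The lemma follows.
\end{proof}

Suppose that $\sfl<s^*$ and that $s^*$ is not resonant. Then $fw_1^*>R(w^*)$, and the function $\Psi(w)=\sum_{i\geq2}r_i(w)$ satisfies $\Psi(w^*)=1$. There are $j,l\in S$ with $b_j(w^*)\neq b_l(w^*)$. Let $2d>0$ be the value at $w^*$ of the minimum in the definition of a tie, and let $\kappa=dw_1^*/8$. Choose $\eta>0$ so small that the closed $\ell_1$-ball $U$ of radius $3\eta$ around $w^*$ lies in the open simplex, and on $U$ this minimum is at least $d$, $fw_1>R(w)$, and
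\[
\Psi(w)-1\leq(1-e^{-\kappa/2})\min\{r_j(w),r_l(w)\}.
\]

Along a regular sequence with $I_n=1$ and $w_n\in U$, Proposition \ref{scores} gives
\[
\bar u\leq G(1)\leq\bar u\,\Psi(w)-(\bar u-u_j)r_j(w).
\]
Hence $u_j\geq e^{-\kappa/2}\bar u$, and likewise for $l$. So $\lim|z_{n,j}-z_{n,l}|\leq\kappa/2$. Every late pull of arm $1$ with $w_n\in U$ is therefore a $(\kappa,d)$-tie.

Suppose that $\|w_n-w^*\|_1<\eta$, and let $n'=\lceil(1-\eta)n\rceil$. Then $w_t\in U$ for all $t\in[n',n]$. By (\ref{basic}) and Lemma \ref{ties},
\[
N_{n,1}\leq N_{n',1}+\tfrac12w_1^*\eta n+o(n)\leq(1-\eta/2)w_1^*n+o(n).
\]
Thus the set $\{w:\|w-w^*\|_1<\eta,\ w_1>(1-\eta/2)w_1^*\}$ contains no limit point of $w_n$. This set is a deterministic open neighborhood of the unique maximizer $w^*$. On the rest of the compact set $W$ we have $R\leq\Gamma^*-c_0$, and (\ref{rate}) completes the proof. \qed

\subsection{Proof of Part 3}

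If $k=2$, then $\sfl=s^*$. Let $k\geq3$. Then $\sum_j\rho_j(s^*)=1$ with at least two positive terms, so $\sfl<s^*$. If the gaps $\Delta_j$ are not all equal, then $s^*$ is not resonant by (\ref{unconstrained}), and part 2 applies.

Suppose from now on that all gaps are equal. We call a pull of an arm other than $1$ a \emph{challenge}. Let $D_n=\max_jz_{n,j}-\min_jz_{n,j}$. Fix $\eta>0$, and choose $\kappa\in(0,1)$ with $e^\kappa<1+\eta/2$. Since $m=0$, part 2 of Proposition \ref{scores} applies to every regular sequence. It yields two facts.
\begin{enumerate}
\item[(F1)] At a challenge, $z_{n,I_n}\leq\min_jz_{n,j}+o(1)$, because $u_{I_n}=\bar u$.
\item[(F2)] At a late challenge with $\Psi(w_n)\geq1+\eta/2$, we have $D_n>\kappa$. Otherwise $G(1)\geq e^{-\kappa}\bar u\,\Psi(w)>\bar u$.
\end{enumerate}

\emph{Step 1: pulls of arm 1 preserve ties.} By (F1) and Lemma \ref{increments}, $R_j(N_n)\leq R_l(N_n)+O(\sqrt n\log n)$ when $j$ is pulled. For a given $N_{n,1}$, each $R_j$ is the same increasing function of $N_{n,j}/\sigma_j^2$, with slope bounded above and away from zero for $w_n\in W$. Hence
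\[
N_{n,j}/\sigma_j^2\leq N_{n,l}/\sigma_l^2+O(\sqrt n\log n)
\]
at pulls of $j$, and so in all rounds. This holds for all pairs $j,l$. It follows that $D_n=o(n)$ and $|\delta_1^j-\delta_1^l|=O(\log n/\sqrt n)$. Since $|\xi_n|=O(\log n)$, Lemma \ref{increments} shows that a pull of arm $1$ changes each difference $z_{n,j}-z_{n,l}$ by $o(1)$.

A pull of arm $j$ changes only $z_{n,j}$. The change is $Y_n+o(1)$, where $Y_n=a_j-\sqrt{2a_j}\,\xi_n$. On $W$, all $a_j$ lie in a fixed interval $[a_-,a_+]$ with $a_->0$.

\emph{Step 2: a positive fraction of the challenges have bounded $D_n$.} Let $\Lambda_n=\sum_j(\max_lz_{n,l}-z_{n,j})$, which is $o(n)$. A pull of arm $1$ changes $\Lambda_n$ by $o(1)$. By (F1), at a challenge
\[
\Lambda_{n+1}-\Lambda_n\leq k(Y_n-D_n)_+-Y_n+o(1).
\]
When $w_n\in W$, the variable $k(Y_n-D_n)_+-Y_n$ has a bounded conditional second moment. For a large fixed $B$, its conditional mean is at most $-a_-/2$ when $D_n>B$. We sum over $[n',n)$ and apply the martingale strong law. Uniformly in $n'\leq n$,
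\begin{equation}\label{drift}
\#\{\text{challenges }t\in[n',n)\}\leq C\,\#\{\text{challenges }t\in[n',n):D_t\leq B\}+o(n).
\end{equation}

\emph{Step 3: such challenges are rare while $\Psi\geq1+\eta$.} Let $t_1<t_2<\cdots$ be the challenges. They are finite stopping times. Call $r$ a \emph{candidate} if $D_{t_r}\leq B$ and $\Psi(w_{t_r})\geq1+\eta$. Call a challenge $t$ a \emph{hit} if $w_t\notin W$, or $D_t>B+1$, or
\begin{equation}\label{hit}
\big|z_{t,I_t}+Y_t-\max_jz_{t,j}\big|\leq\frac{\kappa}{2k}.
\end{equation}
Each challenge is a hit with conditional probability at least a deterministic $p>0$. Call a candidate $r$ \emph{successful} if $t_r,\ldots,t_{r+k-2}$ are all hits. Given $\mathcal{H}_{t_r}$, this has probability at least $p^{k-1}$. Apply the martingale strong law to each residue class of $r$ modulo $k-1$. Among the indices with $t_r\leq n$,
\begin{equation}\label{success}
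\#\{\text{successful candidates}\}\geq p^{k-1}\,\#\{\text{candidates}\}-o(n).
\end{equation}

We claim that for every fixed $H$, each late successful candidate has $t_{r+k-1}-t_r>H$. Suppose not. Then on $[t_r,t_{r+k-1}]$ we have $\Psi\geq1+\eta/2$, and the errors from Step 1 add up to $o(1)$. Subtract from the $z_{t,j}$ the common shifts caused by pulls of arm $1$. By (F1) and (F2), each of the $k$ challenges in this interval pulls an arm that is at least $\kappa-o(1)$ below the maximum.

A challenge satisfying (\ref{hit}) lifts that arm to within $\kappa/(2k)+o(1)$ of the maximum. It raises the maximum by at most $\kappa/(2k)+o(1)$ and does not lower the minimum. By induction, $D_t\leq B+1$ throughout, so all $k-1$ hits satisfy (\ref{hit}). An arm that has been lifted stays within $\kappa/2+o(1)$ of the maximum, so it is not pulled again in the interval. The $k$ challenges thus pull $k$ distinct arms out of $k-1$, which is impossible.

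The sum of $t_{r+k-1}-t_r$ over the indices with $t_{r+k-1}\leq n$ is at most $kn$. By the claim, there are at most $kn/H+O(1)$ successful candidates with $t_r\leq n$. Since $H$ is arbitrary, (\ref{success}) shows that there are $o(n)$ candidates with $t_r\leq n$.

\emph{Step 4: conclusion.} Let $[n',n)$ be the longest interval of rounds ending at $n$ on which $\Psi(w_t)\geq1+\eta$. It may be empty. By Step 3 and (\ref{drift}), it contains $o(n)$ challenges. Since $N_{n,j}\geq c_0n$, we get $N_{n,j}=(1+o(1))N_{n'-1,j}$, and in particular $n'\to\infty$. Now $\Psi(N)=\sum_j\sigma_1^2N_j^2/(\sigma_j^2N_1^2)$, $\Psi(N_{n'-1})<1+\eta$ and $N_{n,1}\geq N_{n'-1,1}$. Hence $\limsup_n\Psi(w_n)\leq1+\eta$.

Letting $\eta\downarrow0$ along a sequence gives $\limsup_n\Psi(w_n)\leq1$. By (\ref{always}) and the monotonicity of $r_j$, we have $\sum_j\rho_j(s_n)\leq\Psi(w_n)$, so $\liminf s_n\geq s^*$. Theorem \ref{thm1} and (\ref{pullj}) now give $s_n\to s^*$ and $x_{n,j}\to y_j(s^*)$. Therefore $n/\ell_n\to T(s^*)$. \qed

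\section{Proof of Theorem \ref{thm3}}

\subsection{Proof of Part 1}

Dividing the standard deviations by $\lambda$ multiplies $R$, $a_j$ and $b_j$ by $\lambda^2$ and leaves $r_j$ unchanged. We run ES on the rescaled instance, but compute $R$, $s_n$, $x_{n,j}$, $y_j$, $\rho_j$, $\sfl$, $s^*$ and $\bar T$ at $\lambda=1$. The bounds on $s_n$ and $x_{n,j}$ from Theorem \ref{thm1} are unchanged by this convention. The ratios $\Gamma^-/\Gamma^*$ and $\Gamma^+/\Gamma^*$ are the lower and upper limits of $T(s^*)/\sum_ix_{n,i}$. We may assume that $\sfl<s^*$.

Fix $\zeta\in(0,s^*-\sfl)$. There are $\zeta',d_0>0$ with the following properties at $\lambda=1$, for all $s\in[\sfl+\zeta,s^*]$ and with $a_j,b_j$ evaluated at $(s,y_j(s))$. All $\sqrt{2a_j}$ are at least $d_0$, and every $J\subseteq S$ with $\sum_{j\in J}\rho_j(s)\geq1-\zeta'$ contains two arms with $|\sqrt{2b_j}-\sqrt{2b_l}|\geq d_0$. If no such constants existed, compactness and continuity would produce a resonant $s$ in this interval.

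Call a pull of arm $1$ an \emph{excess pull} if $s_n\geq\sfl+\zeta$. Consider a regular sequence of excess pulls, and let $s=\lim s_n\in[\sfl+\zeta,s^*]$. Part 2 of Proposition \ref{scores} applies, and every active $j$ has $r_j(w)=\rho_j(s)\leq1$. With $J=\{j\in S:u_j\geq\zeta'\bar u/k\}$,
\[
\bar u\leq G(1)\leq\bar u\Big(\sum_{j\in J}\rho_j(s)+\zeta'\Big).
\]
So $J$ contains two separated arms $j$ and $l$. Both are active, and $\lim|z_{n,j}-z_{n,l}|\leq\log(k/\zeta')$. Let $\kappa=1+\log(k/\zeta')$. Then every late excess pull is a $(\kappa,\lambda d_0/2)$-tie of some pair in the rescaled instance. By Lemma \ref{ties}, there are at most $8k^2\kappa n/(\lambda d_0)+o(n)$ excess pulls before round $n$.

Considering the last pull of arm $1$ that is not an excess pull, we get
\[
N_{n,1}\leq(\sfl+\zeta)R(N_n)+\frac{8k^2\kappa}{\lambda d_0}\,n+o(n).
\]
Also $n\leq(\bar T+o(1))R(N_n)$, and $\kappa$, $d_0$ and $\bar T$ do not depend on $\lambda$. Hence $\limsup s_n\leq\sfl+2\zeta$ for large $\lambda$. By Theorem \ref{thm1} and (\ref{always}), all limit points of $\sum_ix_{n,i}$ lie between
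\[
\sfl+\sum_jy_j(\sfl+2\zeta)\qquad\text{and}\qquad\sfl+2\zeta+\sum_jy_j(\sfl).
\]
Both bounds tend to $T(\sfl)$ as $\zeta\downarrow0$. \qed

\subsection{Proof of Part 2}

\emph{Cases (a) and (b).} Let $m=0$, $\sigma_1=\vartheta$ and $\sigma_j=1$. By (\ref{unconstrained}), $\sfl=\vartheta(1+\vartheta)\max_jh_j$. If all $h_j$ equal $1$, then
\[
T(\sfl)=(1+\vartheta)(\vartheta+k-1),\qquad T(s^*)=(\vartheta+\sqrt{k-1})^2.
\]
The second value is the minimum of $s+(k-1)y$ subject to $1/y+\vartheta^2/s=1$. The ratio $T(s^*)/T(\sfl)$ equals the value in (a) for $\vartheta=1$, and the value in (b) for $\vartheta=\sqrt{k-1}$.

This ratio is continuous in the gaps, so we may perturb them to be distinct. By (\ref{unconstrained}), the $b_j$ are then distinct at every $s$. Since each $\rho_j(s)<1$ for $s>\sfl$, no such $s$ is resonant, and part 1 applies.

\emph{Case (c).} Let $m=1$ and fix $\zeta\in(0,1)$. Take $\sigma_1=1$ and $\sigma_j=\sigma$. Choose the constraint means so that $v_j=1$ and $f=1/\zeta$, and the objective means so that the numbers $\Delta_j^2/2$ are distinct and lie in $(1-\zeta,1)$. By (\ref{ab}),
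\begin{equation}\label{lastex}
\rho_j\leq\min\{\Delta_j^2/2,\ \sigma^2\tau_j^2\}.
\end{equation}
In particular $\rho_j<1$ everywhere, so $\sfl=\zeta$. Since $R_j(s,y)\leq s+y$, we have $T(\sfl)\geq(k-1)(1-\zeta)$. At $s=1/(1-\zeta)$ we have $s\Delta_j^2/2>1$, so $y_j(s)\to0$ as $\sigma\to0$. Therefore
\[
\limsup_{\sigma\to0}\frac{T(s^*)}{T(\sfl)}\leq\frac{1}{(k-1)(1-\zeta)^2}.
\]

It remains to exclude resonance. By (\ref{lastex}), a set $J$ with $\sum_{j\in J}\rho_j(s)\geq1$ contains two arms with $\rho_j\geq(1-\max_l\Delta_l^2/2)/k$. For these two arms, (\ref{lastex}) gives $\tau_j\geq c_0/\sigma$, with $c_0$ independent of $s$ and $\sigma$. By (\ref{ab}), their values $b_j$ tend to the distinct numbers $\Delta_j^2/2$ as $\sigma\to0$, uniformly in $s$. So no $s$ is resonant when $\sigma$ is small. We choose $\zeta$ small, then $\sigma$ small, and apply part 1. \qed

\end{document}
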